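\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rvol}{rvol}
\DeclareMathOperator{\sr}{sr}
\newcommand{\sopt}{\mathrm{s}_{\mathrm{opt}}}
\newcommand{\real}{\mathbb{R}}

\title{One lemma suffices for the hardness of\\
many column subset selection criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the hardness results of Ipsen and Saibaba for
choosing $k\leq\min\{\rank(A),m/3\}$ columns of an $m\times n$ matrix $A$
according to volume, relative volume, S-optimality, norm, pseudo-inverse
norm, condition number or stable rank. Rotating pairs of non-orthogonal
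columns by $45$ degrees turns their inner products into column lengths, and
Jensen's inequality then bounds fifteen criteria at once. This yields NP
hardness and all of their inapproximability thresholds. The same bound shows
that none of the fifteen criteria has a polynomial time approximation scheme
(PTAS) unless $P=NP$, including four criteria that they left open.
\end{abstract}

\section{Introduction}\label{s_intro}
Why is it hard to pick the best $k$ columns $C\in\real^{m\times k}$ of a
matrix $A\in\real^{m\times n}$, for so many different meanings of `best'?
Ipsen and Saibaba \cite{IS} show that the fifteen criteria in
Table~\ref{t_main} are NP hard for $1\leq k\leq\min\{\rank(A),m/3\}$. For
eleven of them they derive inapproximability thresholds and conclude that no
PTAS exists unless $P=NP$. Their proof proceeds criterion by criterion.

We derive all of this from one observation. If two unit-norm columns have
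inner product $1/3$, then a plane rotation replaces them by columns of
squared lengths $4/3$ and $2/3$, and preserves the singular values. Since
singular values are at least as spread out as column lengths, every threshold
can be read off from these two numbers.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llllcc}
\toprule
& & & & \multicolumn{2}{c}{Theorem in \cite{IS}}\\
Goal & Criterion $\phi(C)$ & $\phi_*$ & Gap $g(t,k)$ & NP hard & Threshold\\
\midrule
max & $\vol(C)\equiv\prod_j\sigma_j$
    & $1$ & $(2\sqrt2/3)^t$ & 3 & 4\\
    & $\rvol(C)\equiv\vol(C)/\|C\|_2^k$
    & $1$ & $1/\sqrt2$ & 1 & 2\\
    & $\sopt(C)\equiv(\vol(C)/\prod_j\|c_j\|_2)^{1/k}$
    & $1$ & $(2\sqrt2/3)^{t/k}$ & 3 & 5\\
    & $\sr(C)\equiv\|C\|_F^2/\|C\|_2^2$
    & $k$ & $3/4$ & 16 & 17\\
    & $\sr_{(p)}(C)\equiv\|C\|_{(p)}^p/\|C\|_2^p$
    & $k$ & $3/4$ & 16 & --\\
\midrule
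min & $\|C\|_2$ & $1$ & $2/\sqrt3$ & 6 & 7\\
    & $\|C\|_{(p)}$ & $k^{1/p}$ & $(1+\gamma_p t/k)^{1/p}$ & 6 & --\\
    & $\|C^\dagger\|_2$ & $1$ & $\sqrt{3/2}$ & 8 & 9\\
    & $\|C^\dagger\|_F$ & $\sqrt k$ & $\sqrt{1+t/(4k)}$ & 8 & 10\\
    & $\|C^\dagger\|_{(p)}$ & $k^{1/p}$ & $\sqrt{1+t/(4k)}$ & 8 & 11\\
    & $\kappa_2(C)\equiv\|C\|_2\|C^\dagger\|_2$
    & $1$ & $\sqrt2$ & 12 & 13\\
    & $\kappa_F(C)\equiv\|C\|_F\|C^\dagger\|_F$
    & $k$ & $\sqrt{1+t/(4k)}$ & 12 & 14\\
    & $\kappa_{(p)}(C)\equiv\|C\|_{(p)}\|C^\dagger\|_{(p)}$
    & $k^{2/p}$ & $\sqrt{1+t/(4k)}$ & 12 & --\\
    & $\kappa_D(C)\equiv\|C\|_F\|C^\dagger\|_2$
    & $\sqrt k$ & $\sqrt{3/2}$ & 12 & 15\\
    & $\kappa_{D,p}(C)\equiv\|C\|_{(p)}\|C^\dagger\|_2$
    & $k^{1/p}$ & $\sqrt{3/2}$ & 12 & --\\
\bottomrule
\end{tabular}
\caption{The criteria, their values $\phi_*$ at $k$ orthonormal columns, and
the gaps caused by $t\geq1$ disjoint column pairs with inner product $1/3$.
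Here $p>2$ and $\gamma_p\equiv(4/3)^{p/2}+(2/3)^{p/2}-2>0$. Setting $t=1$
gives the thresholds derived in \cite{IS}; a dash means that none is derived
there.}
\label{t_main}
\end{table}

\subsection{Complexity Theory}\label{s_complexity}
The \emph{decision problem} for a criterion $\phi$ has inputs $A$, $k$ and a
rational number $b$. It asks whether some $k$ columns $C$ of $A$ satisfy
$\phi(C)\geq b$ (maximization) or $\phi(C)\leq b$ (minimization). As in
\cite{IS}, a number $g$ is an \emph{inapproximability threshold} if it is NP
hard to achieve an approximation factor strictly closer to $1$ than $g$. A
\emph{PTAS} finds, for every fixed $\epsilon>0$ and in polynomial time, a
solution whose value is within a factor $1\pm\epsilon$ of the optimum.

A simple graph is \emph{cubic} if all vertices have degree three, and a set
of vertices is \emph{independent} if it contains no edge. We import two
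standard facts about graphs.
\begin{itemize}
\item[(F1)] It is NP complete to decide, given a cubic graph and an integer
$k$, whether the graph has an independent set of size $k$
\cite[Problem GT20]{GJ}.
\item[(F2)] Unless $P=NP$, there is no PTAS for finding a largest independent
set in a cubic graph \cite{ALMSS,BF}.
\end{itemize}
NP hardness and all thresholds require only (F1). Fact (F2), which rests on
the PCP theorem, is needed only to exclude a PTAS for the six criteria whose
threshold depends on $k$.

In both facts we may assume that the graph has no bipartite component.
Indeed, an independent set covers three distinct edges per vertex, so it
contains at most half of the vertices of any component. In a bipartite
component either side attains this bound, so such components can be solved
exactly and removed.

\subsection{Overview}
We prove NP hardness together with the thresholds (Section~\ref{s_dec}), and
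then exclude a PTAS (Section~\ref{s_ptas}). Both proofs rely on one lemma
about singular values (Section~\ref{s_bounds}). No result from \cite{IS} is
used.

\subsection{Contributions}
\begin{enumerate}
\item One lemma and two theorems take the place of the eleven lemmas and
seventeen theorems in \cite{IS}. We need no characterization of optimal
matrices, no singular value interlacing, no induction on $k$, no case
distinction by size of overlap, and no partitioned pseudo-inverses.
\item The thresholds in \cite[Theorems 5, 10, 11 and 14]{IS} tend to $1$ as
$k\to\infty$. On their own, they exclude schemes whose running time is also
polynomial in $1/\epsilon$, but not a PTAS. We supply the missing step
(Section~\ref{s_ptas}).
\item The same argument excludes a PTAS for $\|C\|_{(p)}$, $\kappa_{(p)}$,
$\kappa_{D,p}$ and $\sr_{(p)}$, for which \cite{IS} shows only NP hardness.
\end{enumerate}

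\subsection{Roadmap}
We represent the vertices of a cubic graph by unit-norm columns whose inner
products are $1/3$ for adjacent vertices and $0$ otherwise. An independent
set then has the value $\phi_*$, while a set with $t$ disjoint edges misses
$\phi_*$ by at least the factor $g(t,k)$. The thresholds come from $t=1$, and
the absence of a PTAS from $t$ proportional to $k$.

\subsection{Literature}
\paragraph{Reductions}
The closest work is \cite{IS}, which extends a reduction from Exact Cover by
3-Sets due to \c{C}ivril and Magdon-Ismail \cite{CM09}. Our matrix is a
variant of theirs, in which the 3-sets are the triples of edges at the
vertices of a graph. Ko, Lee and Queyranne \cite{KLQ} had earlier used
independent sets to show that maximizing a principal minor is NP hard.

\paragraph{Volume maximization}
Inapproximability by a factor exponential in $k$ is shown in
\cite{CM13,DEFM,Koutis}, and \cite{DEFM} also starts from independent sets in
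cubic graphs. For unit-norm columns, as in \cite{CM13}, such a factor amounts
to a constant gap for S-optimality.

\paragraph{Pseudo-inverse norm minimization}
Nikolov, Singh and Tantipongpipat \cite{NST} prove a constant gap for
A-optimal design with $k=m$, that is, for the Frobenius norm of the inverse.

\paragraph{Tools}
Inequality (\ref{e_jensen}) below and its proof are classical and go back to
Schur \cite{Schur}; see \cite[Chapter II]{Bhatia}. Treating many convex
spectral criteria together is a familiar idea in optimal design
\cite{Kiefer}. The edge deletion in Section~\ref{s_ptas} is the textbook
matching heuristic for vertex cover.

\subsection{Assumptions}
The submatrix $C$ has columns $c_1,\ldots,c_k$ and singular values
$\sigma_1\geq\cdots\geq\sigma_k$. Our matrices $A$ have full column rank, so
$\sigma_k>0$ and the pseudo-inverse $C^\dagger$ has singular values
$1/\sigma_j$. The Schatten norms are
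$\|C\|_{(q)}\equiv(\sum_j\sigma_j^q)^{1/q}$, the Frobenius norm is
$\|C\|_F=\|C\|_{(2)}$, and the two-norm is $\|C\|_2=\sigma_1$. The exponent
$p>2$ is a fixed rational number.

Table~\ref{t_main} omits $\|C\|_F$, which the $k$ shortest columns minimize,
and the residual criteria, for which \cite{IS} only quotes results of others.

\section{Volumes, norms, condition numbers and stable ranks}\label{s_hard}
We show that every criterion in Table~\ref{t_main} is NP hard with threshold
$g(1,k)$ (Section~\ref{s_dec}) and has no PTAS (Section~\ref{s_ptas}). Both
theorems hold even if the inputs are restricted to rational matrices $A$ with
unit-norm columns, and to $1\leq k\leq\min\{\rank(A),m/3\}$.

\subsection{Decision problems and thresholds}\label{s_dec}

\begin{theorem}\label{t_np}
For every criterion $\phi$ in Table~\ref{t_main}, the decision problem is NP
hard, and $g(1,k)$ is an inapproximability threshold.
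\end{theorem}

\begin{proof}
Let $G$ be a cubic graph with $n$ vertices and no bipartite component, and
let $B\in\{0,1\}^{(3n/2)\times n}$ be its edge-vertex incidence matrix. Set
\begin{equation}\label{e_A}
A\equiv\frac13\begin{bmatrix}B\\B\\B\end{bmatrix},
\qquad\text{so that}\qquad
(A^TA)_{uv}=\tfrac13(B^TB)_{uv}=
\begin{cases}
1 & \text{if } u=v,\\
1/3 & \text{if $uv$ is an edge},\\
0 & \text{otherwise}.
\end{cases}
\end{equation}
The three copies of $B$ keep the entries rational. If $Ax=0$, then $x_u=-x_v$
for every edge $uv$, and this forces $x=0$ because every component has an odd
cycle. Hence $\rank(A)=n$ and $m=9n/2$, so every $1\leq k\leq n$ is
admissible.

Let $C$ consist of the columns indexed by a set $S$ of $k$ vertices. If $S$
is independent, then $C^TC=I$ and $\phi(C)=\phi_*$. If $S$ contains an edge,
then Lemma~\ref{l_main} in Section~\ref{s_bounds}, with $t=1$, shows that
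$\phi(C)$ is no better than $g(1,k)\phi_*$.

Suppose an algorithm achieves a factor strictly closer to $1$ than $g(1,k)$.
Whenever $G$ has an independent set of size $k$, the algorithm returns a
value better than $g(1,k)\phi_*$, and therefore returns an independent set.
So it solves the problem in (F1).

Likewise, the decision problem has the same answer as the problem in (F1) if
$b$ lies strictly between $\phi_*$ and $g(1,k)\phi_*$. By Table~\ref{t_main},
these two numbers differ by at least a constant multiple of $1/k$, so such a
$b$ with $O(\log k)$ bits can be computed in polynomial time.
\end{proof}

\subsection{No PTAS for any of the criteria}\label{s_ptas}
For the nine criteria with a constant threshold, the next theorem already
follows from Theorem~\ref{t_np}. The proof below covers all fifteen.

\begin{theorem}\label{t_ptas}
Unless $P=NP$, no criterion in Table~\ref{t_main} has a PTAS.
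\end{theorem}

\begin{proof}
Suppose $\phi$ has a PTAS, and fix $0<\delta<1/2$. Each gap in
Table~\ref{t_main} is either bounded away from $1$ for all $t\geq1$, or is a
strictly monotone function of $t/k$ that equals $1$ at zero. Hence there is
an $\epsilon>0$, independent of $t$ and $k$, such that
\begin{equation}\label{e_eps}
|g(t,k)-1|>\epsilon\qquad\text{whenever } t\geq\delta k.
\end{equation}

Given $G$, run the PTAS with accuracy $\epsilon$ on the matrix (\ref{e_A}),
for each $k=1,\ldots,n$. From each returned set of vertices, delete both
endpoints of an edge, and repeat until the set is independent. Output the
largest of these $n$ independent sets.

Consider the run in which $k$ is the size of a largest independent set of
$G$. The value $\phi_*$ is attainable, so the returned columns satisfy
$\phi(C)\geq(1-\epsilon)\phi_*$ for maximization, and
$\phi(C)\leq(1+\epsilon)\phi_*$ for minimization. The $t$ edges deleted in
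this run are disjoint, so Lemma~\ref{l_main} and (\ref{e_eps}) force
$t<\delta k$. Thus $k-2t>(1-2\delta)k$ vertices remain. Since $\delta$ is
arbitrary, we have a PTAS for independent sets in cubic graphs, and (F2)
gives $P=NP$.
\end{proof}

\section{Bounds for the subset selection criteria}\label{s_bounds}
We show that non-orthogonal pairs of columns produce the gaps in
Table~\ref{t_main}.

\begin{lemma}\label{l_main}
Let $C\in\real^{m\times k}$ have rank $k$ and unit-norm columns, among which
are $t\geq1$ disjoint pairs with inner product $1/3$. Then
$\phi(C)\leq g(t,k)\phi_*$ for every maximization criterion in
Table~\ref{t_main}, and $\phi(C)\geq g(t,k)\phi_*$ for every minimization
criterion.
\end{lemma}

\begin{proof}
Replace each of the $t$ pairs $c_i,c_j$ by $(c_i+c_j)/\sqrt2$ and
$(c_i-c_j)/\sqrt2$. The result is $CQ$ for an orthogonal matrix $Q$. So
$H\equiv(CQ)^T(CQ)$ has eigenvalues $\sigma_j^2$, and its diagonal consists of
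\[
4/3\quad(t\text{ times}),\qquad 2/3\quad(t\text{ times}),\qquad
1\quad(k-2t\text{ times}).
\]
If $(v_{ij})$ is an orthogonal eigenvector matrix of $H$, then
$h_{ii}=\sum_jv_{ij}^2\sigma_j^2$, and the weights $v_{ij}^2$ sum to one
along every row and every column. Hence $\sigma_k^2\leq h_{ii}\leq\sigma_1^2$,
which gives
\begin{equation}\label{e_two}
\|C\|_2\geq2/\sqrt3,\qquad\|C^\dagger\|_2\geq\sqrt{3/2}.
\end{equation}
Moreover, for every convex $f$ on $(0,\infty)$, Jensen's inequality gives
\begin{equation}\label{e_jensen}
\sum_jf(\sigma_j^2)=\sum_i\sum_jv_{ij}^2f(\sigma_j^2)
\geq\sum_if(h_{ii})
=t\,f(\tfrac43)+t\,f(\tfrac23)+(k-2t)f(1).
\end{equation}
The choices $f(x)=-\log x$, $f(x)=x^{p/2}$ and $f(x)=1/x$ yield
\begin{equation}\label{e_three}
\vol(C)^2\leq(8/9)^t,\qquad
\|C\|_{(p)}^p\geq k+\gamma_pt,\qquad
\|C^\dagger\|_F^2\geq k+t/4,
\end{equation}
where $\gamma_p>0$ because $x^{p/2}$ is strictly convex.

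Inequalities (\ref{e_two}) and (\ref{e_three}) are five rows of
Table~\ref{t_main}. The other ten follow from them and $\|C\|_F^2=k$.
\begin{itemize}
\item \emph{S-optimality:} Unit-norm columns give $\sopt(C)=\vol(C)^{1/k}$.
\item \emph{Relative volume:} Since $t\geq1$ and $k\geq2$, we have
$\rvol(C)\leq\frac{2\sqrt2}{3}\cdot\frac34=1/\sqrt2$.
\item \emph{Stable ranks:} Since $\sigma_j/\sigma_1\leq1$, we have
$\sr_{(p)}(C)\leq\sr(C)=k/\|C\|_2^2\leq3k/4$.
\item \emph{Schatten $p$-norm of the pseudo-inverse:} The power mean
inequality gives
$k^{-1/p}\|C^\dagger\|_{(p)}\geq k^{-1/2}\|C^\dagger\|_F\geq\sqrt{1+t/(4k)}$.
\item \emph{Condition numbers:} For $\kappa_2$, multiply the two bounds in
(\ref{e_two}). For the other four, multiply the bound for the pseudo-inverse
by $\|C\|_F=\sqrt k$ or by $\|C\|_{(p)}\geq k^{1/p}$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
The proof also works for inner products of \emph{at least} $1/3$, because
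$f(1+x)+f(1-x)$ is nondecreasing on $[0,1)$ for convex $f$. So the lemma
applies equally to the full-rank submatrices in the exact cover reduction of
\cite{CM09,IS}, where $m=3k$ and intersecting 3-sets have inner product $1/3$
or $2/3$.
\end{remark}

\end{document}
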